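# The Limits of Length Compression for Error Amplification in Multi-Step Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider chain-of-thought length compression, which Li, Zhang, Duan, and Zhang (2026) proposed for reducing their error amplification factor. The factor sums products of Jacobian spectral norms over all paths through a reasoning sequence. Their method keeps a uniformly random fraction $\lambda$ of the $T$ steps. We ask: *How much further could the best choice of steps reduce the factor?*

First, we determine the worst-case answer up to a factor $T$, for compressed models that respond to errors as the full model does. Uniform sampling attains it, even against rules that inspect every Jacobian. If the full model truly amplifies bounded errors by at most $K$, there is a sharp threshold at $\lambda=1/(2K)$. Below it, the expected factor is bounded independently of $T$. Above it, the factor can be exponential for every choice of steps, and we find the exact exponent. If only independent errors are controlled, the sequence must be cut to $O(\sqrt T)$ steps. Second, the threshold persists for scalar linear models whose whole Jacobian matrix has arbitrarily small spectral norm. Finally, we find the sharp threshold for models that read only their last step, and we show that every fixed choice of steps can fail exponentially.

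## 1 Introduction

A language model that reasons in $T$ steps reads its own outputs, so an early mistake can reach the answer along many routes. Li et al. [1] bound the resulting loss through an *error amplification factor* $\sum_{i<T}\rho_i^{(T)}$. Here $\rho_i^{(T)}$ adds up the products of Jacobian spectral norms along all paths from step $i$ to step $T$. On fine-tuned models, they find that this factor can grow exponentially in $T$.

One of their remedies is to train on a uniformly random subset of the intermediate steps. It lowers the measured factor by $92\times$ and $181\times$ on two graph tasks, and it performs slightly better than three fixed selection rules. Uniform sampling uses no information about the model. One might expect a rule that inspects the Jacobians and removes the harmful steps to do much better.

The analyses of error accumulation that we know of take the sequence of steps as given [1, 2, 3]. They do not say how the factor depends on which steps are kept. We determine this dependence in the worst case.

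We begin by separating the factor from the model's true sensitivity. Let $G_1$ bound the first-order amplification of bounded errors, and let $G_2$ do the same for independent errors. Both can be constant while the factor is exponential. We bound the factor after uniform sampling in terms of these quantities. We then construct a model on which *no* subset of the same size improves on that bound by more than a factor $T$ (Theorem 3.2).

Next, we ask whether regularizing the Jacobians removes this obstruction. It does not (Theorem 3.4). Restricting the model to read only its last step does change the threshold (Theorem 3.5). The table collects the results for $m\approx\lambda T$ retained steps, with $H$ the binary entropy.

| Models | Factor bounded under uniform sampling | Factor can diverge for every subset |
|---|---|---|
| $G_1\le K$ | $\lambda<1/(2K)$ | $\lambda>1/(2K)$ |
| $G_2\le K$ | $m=O(\sqrt T)$ | $m/\sqrt T\to\infty$ |
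| Last step only, $G_p\le K$ | $p\lambda\log K<H(\lambda)$ | $p\lambda\log K>H(\lambda)$ |

**Summary of contributions.** First, we prove matching upper and lower bounds for length compression, which show that the sampling rule of [1] is minimax optimal up to a factor $T$. Second, we construct scalar contractions that resist every choice of steps above the threshold. Finally, we characterize the worst case of every rule that ignores the model, and deduce that randomness is necessary for such rules.

## 2 Preliminaries

A *chain* $f$ maps a prompt $\mathbf x$ to steps in $\mathbb R^d$ by differentiable maps
$$y^{(t)}=f_t(\mathbf x,y^{(1)},\dots,y^{(t-1)}),\qquad t=1,\dots,T.$$
The last step is the answer, and there are $n=T-1$ intermediate steps. The chain is *Markov* if $f_t$ reads only $\mathbf x$ and $y^{(t-1)}$.

We use two derivatives, both evaluated on the unperturbed sequence.

- The *Jacobian* $J_i^{(t)}=\partial f_t/\partial y^{(i)}$ holds all other steps fixed.
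- The *response* $R_i^{(t)}$ is the derivative of $y^{(t)}$ when $y^{(i)}$ is overwritten and all later steps are regenerated.

These form strictly lower triangular block matrices $J$ and $R$. The chain rule gives
$$I+R=(I-J)^{-1}.\tag{1}$$
A chain is *linear* if $f_t=\mathbf x+\sum_{i<t}J_i^{(t)}y^{(i)}$ with constant coefficients. By (1), every strictly lower triangular $R$ is the response matrix of a linear chain.

Let $r_i^{(t)}=\sup_{\mathbf x}\|R_i^{(t)}\|$. For $1\le p<\infty$, the *gain* of the chain is
$$G_p(f)=\max_t\Big(\sum_{i<t}\big(r_i^{(t)}\big)^p\Big)^{1/p}.$$
To first order, earlier errors of norm at most $\varepsilon$ move a step by at most $G_1\varepsilon$. Independent centered errors of that size move it by at most $G_2\varepsilon$ in root mean square.

**Compression.** Let $S\subseteq[n]$ be the retained steps, and put $\bar S=S\cup\{T\}$. The compressed chain $f^S$ outputs only the steps in $\bar S$. To produce step $t$, it takes the earlier retained steps as given, fills in the dropped steps before $t$ by running $f$ in order, and applies $f_t$. Thus it reacts to an error in a retained step exactly as $f$ does. Appendix B relates this model to training.

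Write $J_i^{(t)}[S]$ for the Jacobians of $f^S$. Following [1], define
$$\rho_i^{(t)}[S]=\sum_{\substack{i=i_0<\dots<i_k=t\\ i_j\in\bar S}}\ \prod_{j=1}^k\sup_{\mathbf x}\big\|J_{i_{j-1}}^{(i_j)}[S]\big\|,\qquad \mathcal A_f(S)=1+\sum_{i\in S}\rho_i^{(T)}[S].$$
The quantity $\mathcal A_f(S)$ is the error amplification factor of $f^S$, with the term $\rho_T^{(T)}=1$ included.

**Problem statement.** Fix $p$, $K>0$, and $1\le m<n$, and let $\lambda=m/n$. We compare
$$\mathsf{Best}=\sup_{G_p(f)\le K}\ \min_{|S|=m}\mathcal A_f(S)\qquad\text{and}\qquad \mathsf{Unif}=\sup_{G_p(f)\le K}\ \mathbb E\,\mathcal A_f(S),$$
where the expectation is over a uniformly random $m$-subset. The first quantity lets the subset depend on the model. The second uses the sampling rule of [1, Algorithm 1].

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural, and $\mathrm{kl}(a\,\|\,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. A *path* $P$ is an increasing sequence of steps, and $|P|$ is its number of edges. We write $R(P)$ for the ordered product of responses along $P$, and $r(P)$ for the product of the numbers $r_i^{(t)}$ along $P$.

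## 3 Theoretical Analysis

We first solve the problem for general chains. We then impose two restrictions on the model: small Jacobians, and dependence on the last step only. All proofs are in Appendix A.

### 3.1 Error Amplification after Compression

Compression preserves the responses between retained steps. We can therefore express the new Jacobians through the old responses.

**Lemma 3.1.** *For $i<t$ in $\bar S$, with sums over paths from $i$ to $t$ inside $\bar S$,*
$$J_i^{(t)}[S]=\sum_P(-1)^{|P|-1}R(P),\tag{2}$$
$$r_i^{(t)}\ \le\ \rho_i^{(t)}[S]\ \le\ \sum_P2^{|P|-1}r(P).\tag{3}$$
*Suppose the chain is scalar and linear. Suppose also that, for each pair of steps in $\bar S\cap[i,t]$, the nonzero terms of (2) have a common sign. Then the second inequality in (3) is an equality.*

Identity (2) is a form of the classical Schur complement formula. The powers of two in (3) account for the constant in our threshold. Our main result is as follows.

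**Theorem 3.2.** *Let*
$$\Phi=\sum_{k=0}^m\binom mk\binom nk^{-1/p}(2K)^k.$$
*Then*
$$\frac{1+\Phi/T}{2}\ \le\ \mathsf{Best}\ \le\ \mathsf{Unif}\ \le\ \frac{1+\Phi}{2}.$$
*The upper bound holds for nonlinear chains in any dimension. The lower bound is witnessed by a scalar, time-invariant linear chain.*

For the upper bound, a path with $k$ edges survives sampling with probability $\binom mk/\binom nk$. For the lower bound, we take responses that are negative and decay geometrically with the lag. The negative sign prevents cancellation in (2). The geometric decay makes the weight of a path independent of where its interior steps lie, so a careful choice of steps gains little.

**Corollary 3.3.**

1. *If $p=1$ and $2\lambda K<1$, then $\displaystyle\mathsf{Unif}\le\frac{1-\lambda K}{1-2\lambda K}$.*
2. *If $p=1$ and $2\lambda K>1$, then*
$$\tfrac12\,e^{\,n\,\mathrm{kl}(\lambda\,\|\,1/(2K))}\le\mathsf{Best}\le\mathsf{Unif}\le T\,e^{\,n\,\mathrm{kl}(\lambda\,\|\,1/(2K))}.$$
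3. *If $p=2$ and $h=2K^2m^2/n$, then*
$$\tfrac12\,e^{h/(1+4\lambda K^2)}\le\mathsf{Best}\le\mathsf{Unif}\le\sqrt{e(1+2h)}\;e^{h}.$$

By part 3, for fixed $K$ and $p=2$, the factor can be kept bounded exactly when $m=O(\sqrt T)$.

**Examples.** Take $p=1$ and $K=5$, so the threshold is $\lambda=0.1$. Keeping a random 5% of the steps gives an expected factor of at most $1.5$, at every length. If 20% must be kept, there is a chain whose factor is at least $\frac12e^{0.044n}$ for every choice of steps.

### 3.2 Chains with Small Jacobians

The chain in Theorem 3.2 can have large Jacobians at long lags. Since [1] also regularizes the Jacobians, one could hope that regularization excludes such examples and raises the threshold. The next theorem rules this out, even under a spectral norm bound on the whole Jacobian matrix.

**Theorem 3.4.** *Let $\lambda\in(0,1)$, $K>1/(2\lambda)$, and $\delta>0$. There is $c>0$ such that, for all large $T$, some scalar linear chain satisfies*
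$$G_1(f)\le K,\qquad \|J\|\le\delta,\qquad \mathcal A_f(S)\ge e^{cT}\ \text{ for every }S\subseteq[n]\text{ with }|S|\ge\lambda n.$$

For $\delta<1$, this chain enlarges the Euclidean norm of any error sequence by at most $1/(1-\delta)$. Every step has $\sum_i\|J_i^{(t)}\|^2\le\delta^2$. Rescaling the steps does not repair it, because in a scalar chain the scales cancel along each path except at its endpoints. Since $\lambda$ and $\delta$ are arbitrary, no fixed sampling rate combined with a fixed positive bound on $\|J\|$ prevents exponential growth.

The proof replaces each step of the geometric chain by a block of steps and joins the blocks by a sparse signed expander. Random signs make the spectral norm small. An arithmetic condition prevents those signs from cancelling in (2). Expansion then forces every large subset to retain many paths.

### 3.3 Markov Chains

The transformers that [1] analyzes for linear and quadratic weight prediction read only their last generated step. Such chains have a different threshold.

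**Theorem 3.5.** *Fix $p$, $K$, and $\lambda\in(0,1)$, and consider lengths for which $m=\lambda n$ is an integer.*

1. *If $p\lambda\log K<H(\lambda)$, there are $\alpha,C>0$, depending only on $(p,K,\lambda)$, such that uniform sampling gives $\mathbb E[\mathcal A_f(S)^\alpha]\le C$ for every Markov chain with $G_p(f)\le K$.*
2. *If $p\lambda\log K>H(\lambda)$, there is a two-dimensional, time-invariant linear Markov chain with $G_p(f)\le K$ such that every $m$-subset satisfies*
$$\mathcal A_f(S)\ge\exp\big(n(\lambda\log K-H(\lambda)/p)\big).$$

Part 1 implies that the factor is bounded in probability, uniformly in $T$. As $K\to\infty$, the critical rate is $(e+o(1))/K^p$. Access to the full history therefore lowers the critical rate by an asymptotic factor $2e$ when $p=1$. When $p=2$, it lowers the number of steps that can be kept from order $T$ to order $\sqrt T$.

**Comparison with prior work.** Zhang et al. [2] obtain an exact amplification factor for a fixed sequence under Lipschitz assumptions. Bunimovich and Webb [7] show that eliminating nodes of a dynamical network can improve stability estimates based on Lipschitz constants. Our results quantify the improvement from elimination for triangular systems and optimize it over all subsets of a given size.

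## 4 Implications for the Sampling Method

We now compare uniform sampling with other rules that do not inspect the model. Such a rule is a distribution $\nu$ on subsets of $[n]$. Its worst case is determined by how often it retains any given set of steps.

**Proposition 4.1.** *Let $\Lambda=\max_{U\subseteq[n]}(2K)^{|U|}\Pr_\nu[U\subseteq S]$. Then*
$$\Lambda/2\ \le\ \sup_{G_1(f)\le K}\mathbb E_\nu\,\mathcal A_f(S)\ \le\ T\Lambda.$$
*If $\Pr_\nu[U\subseteq S]\le\lambda^{|U|}$ for all $U$, and $2\lambda K<1$, the bound in Corollary 3.3(1) also holds for $\nu$.*

**(1) Fixed rules can fail at every rate.** A fixed $m$-subset has worst case at least $\frac12(2K)^m$. For $K>1/2$, this is exponential at every constant sampling rate. This covers the three alternatives tested in [1], which remove the first, the last, or equally spaced steps.

**(2) A few random bits do not suffice.** A rule that selects $m$ steps using $b$ random bits has worst case at least $2^{-b-1}(2K)^m$. In particular, a random offset does not rescue equal spacing. On the other hand, independently choosing one uniform step from each window of length $1/\lambda$ meets the last condition of the proposition.

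## 5 Related Work

**Error accumulation in reasoning.** The factor and the sampling rule studied here are due to Li et al. [1]. Zhang et al. [2] identify bounded, linear, and exponential regimes of error growth. Takanami and Pehlevan [3] derive a phase diagram for error amplification in trained linear attention. Implicit and continuous chain-of-thought [4, 5] shorten the written reasoning through training.

**Triangular systems and submatrices.** For a scalar linear chain, $\rho$ is the comparison-matrix bound on a triangular inverse. That bound is known to be very loose in some cases [6], and we do not claim its looseness as new. Bourgain and Tzafriri [8] control spectral quantities by passing to a proportional subset of coordinates. Theorem 3.4 shows that a small spectral norm gives no such subset for the comparison bound.

**Combinatorial tools.** Our lower bounds are weighted analogues of depth-robust graphs [9]. The proof of Theorem 3.4 uses random Cayley graphs [10] and an expander-walk estimate of the type in [11]. Using additively independent shifts to separate absolute sums from spectral norms is familiar from the Wiener–Pitt phenomenon [12]. The last condition in Proposition 4.1 is known as spreadness [13], and Theorem 3.5 uses the fractional moment method, as in [14].

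## 6 Conclusion

We determined, up to a factor $T$, how far the selection of reasoning steps can reduce the error amplification factor in the worst case. Uniform sampling reaches this limit. The critical rate is $1/(2K)$ for chains of gain $G_1\le K$, and a small Jacobian spectral norm does not raise it. Stability under independent errors supports only $O(\sqrt T)$ retained steps, while Markov chains admit a constant rate.

## Appendix A Complete Proofs

The proofs are arranged as follows.

- **Appendices A.1 and A.2** prove the path expansion and the bounds for general chains.
- **Appendix A.3** constructs the scalar contraction.
- **Appendices A.4 and A.5** treat Markov chains and general sampling rules.

Throughout, $\mathcal P_k$ is the set of paths with $k$ edges that end at $T$. It has $\binom nk$ elements. Summing repeatedly over the earliest step of a path shows that
$$G_p(f)\le K\quad\Longrightarrow\quad\sum_{P\in\mathcal P_k}r(P)^p\le K^{pk}.\tag{4}$$

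### A.1 Proof of Lemma 3.1

Overwrite a retained step and regenerate the later ones. By definition, $f$ and $f^S$ produce the same retained steps. Hence the response matrix of $f^S$ is the principal block submatrix $R_{\bar S}$. Applying (1) to $f^S$ gives the finite expansions
$$J[S]=\sum_{k\ge1}(-1)^{k-1}R_{\bar S}^{\,k},\qquad R_{\bar S}=\sum_{k\ge1}J[S]^k.$$
The first is (2). Taking block norms in the second gives the first inequality in (3).

For the other inequality, bound each factor in the definition of $\rho_i^{(t)}[S]$ by applying the triangle inequality to (2). Then expand the products. A path with $k$ edges appears once for each subset of its interior steps at which it can be cut, which is $2^{k-1}$ times. For a scalar linear chain with the stated sign condition, every inequality used here is an equality. ∎

Summing (3) over $i\in S$ gives the form used below:
$$\mathcal A_f(S)\le1+\frac12\sum_{k\ge1}2^k\sum_{P\in\mathcal P_k}r(P)\,\mathbf 1\{P\subseteq\bar S\}.\tag{5}$$

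### A.2 Proofs of Theorem 3.2 and Corollary 3.3

**(1) Upper bound.** Each $P\in\mathcal P_k$ lies in $\bar S$ with probability $\binom mk/\binom nk$. By (4) and Hölder's inequality,
$$\sum_{P\in\mathcal P_k}r(P)\le K^k\binom nk^{1-1/p}.$$
Taking expectations in (5) gives $\mathsf{Unif}\le(1+\Phi)/2$. A minimum is at most an average, so $\mathsf{Best}\le\mathsf{Unif}$.

**(2) Lower bound.** For $\theta\in(0,1)$, set
$$q=(1-\theta)^{1/p},\qquad \gamma=K\Big(\frac{\theta}{1-\theta}\Big)^{1/p},\qquad\text{so that}\qquad\sum_{g\ge1}(\gamma q^g)^p=K^p.\tag{6}$$
Take the scalar linear chain with $R_i^{(t)}=-\gamma q^{t-i}$. It is time-invariant and has $G_p\le K$. Every term of (2) equals $-\gamma^{|P|}q^{t-i}<0$, so (5) is an equality.

For any $m$-subset $S$, exactly $\binom mk$ paths of $\mathcal P_k$ lie in $\bar S$. Each has $r(P)\ge\gamma^kq^n$. Therefore
$$2\mathcal A_f(S)-1\ \ge\ q^n(1+2\gamma)^m=:\psi(\theta).\tag{7}$$

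Let $b_k(\theta)=\binom nk\theta^k(1-\theta)^{n-k}$. The binomial theorem gives
$$\psi(\theta)=\sum_{k=0}^m\binom mk\binom nk^{-1/p}(2K)^k\,b_k(\theta)^{1/p}.$$
We have $b_k^{1/p}\ge b_k$ and $\int_0^1b_k=1/(n+1)=1/T$. Thus
$$\int_0^1\psi(\theta)\,d\theta\ge\Phi/T.\tag{8}$$
Some $\theta$ has $\psi(\theta)\ge\Phi/T$, which proves the theorem. ∎

**Proof of Corollary 3.3.** For part 1, the inequality $\binom mk/\binom nk\le\lambda^k$ gives $\Phi\le1/(1-2\lambda K)$.

For part 2, we have
$$\psi(\theta)=(1-\theta)^{n-m}\big(1+(2K-1)\theta\big)^m.$$
Its logarithm is concave and is maximized at $\theta=(2\lambda K-1)/(2K-1)\in(0,1)$. The maximum is
$$m\log(2\lambda K)+(n-m)\log\frac{1-\lambda}{1-1/(2K)}=n\,\mathrm{kl}\big(\lambda\,\|\,1/(2K)\big).$$
The lower bound follows from (7). The upper bound follows from $\mathsf{Unif}\le\Phi\le T\max\psi$, by (8).

For part 3, the inequalities $\binom mk/\binom nk\le\lambda^k$ and $\binom nk\le n^k/k!$ give
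$$\Phi\le\sum_{k\ge0}\sqrt{\frac{(2h)^k}{k!}}\le\Big(\sum_{k\ge0}s^k\Big)^{1/2}\Big(\sum_{k\ge0}\frac{(2h/s)^k}{k!}\Big)^{1/2}=\frac{e^{h/s}}{\sqrt{1-s}}$$
for every $s\in(0,1)$. Taking $s=2h/(1+2h)$ proves the upper bound. For the lower bound, put $u=\sqrt{\theta/(1-\theta)}$. Then
$$\log\psi=m\log(1+2Ku)-\frac n2\log(1+u^2)\ge n\Big(2\lambda Ku-\frac{(1+4\lambda K^2)u^2}{2}\Big).$$
Take $u=2\lambda K/(1+4\lambda K^2)$ and apply (7). ∎

### A.3 Proof of Theorem 3.4

We first construct the matrix that joins the blocks. Let $\mathbf 1$ denote the all-ones vector.

**Lemma A.1.** *Fix $\eta>0$ and an integer $\ell\ge1$. For every sufficiently large prime $M$, there is a real $M\times M$ matrix $B$, with entrywise absolute value $Q$, such that:*

1. *$Q$ is doubly stochastic and $\|Q-\mathbf 1\mathbf 1^\top/M\|\le\eta$.*
2. *$\|B\|\le\eta$.*
3. *For fixed $v,v'$, all nonzero products $B_{v_kv_{k-1}}\cdots B_{v_1v_0}$ with $v_0=v$, $v_k=v'$, and $1\le k\le\ell$ have the same sign.*

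*Proof.* Let $L=\lceil\log^2M\rceil$. Independently draw uniform shifts $u_1,\dots,u_L\in\mathbb Z_M$ and uniform signs $\sigma_1,\dots,\sigma_L$.

There are at most $(L+1)^\ell$ multisets of at most $\ell$ indices. If $M>\ell$, two distinct multisets have the same sum of shifts with probability $1/M$. So all these sums are distinct with probability tending to one. On this event the shifts themselves are distinct. Set $B_{v+u_j,v}=\sigma_j/L$, with all other entries zero. Then $Q$ is doubly stochastic. In part 3, the difference $v'-v$ determines the multiset of shifts used, and hence the sign.

Both matrices are circulant. The norms in parts 1 and 2 are therefore
$$\max_{\chi\ne1}\Big|\frac1L\sum_j\chi(u_j)\Big|\qquad\text{and}\qquad\max_\chi\Big|\frac1L\sum_j\sigma_j\chi(u_j)\Big|,$$
where $\chi$ ranges over the characters of $\mathbb Z_M$. Each sum has independent centered terms of modulus one. By Hoeffding's inequality for the real and imaginary parts, each average exceeds $\eta$ in modulus with probability at most $4e^{-L\eta^2/4}$. The union bound over at most $2M$ averages tends to zero. ∎

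**Lemma A.2.** *Let $0<\zeta\le1/3$, and let $Q$ satisfy part 1 above with $\eta\le\zeta^2/2$. Let $\Pi_1,\dots,\Pi_k$ be coordinate projections onto sets of densities $\mu_1,\dots,\mu_k\ge\zeta$. Then*
$$\frac1M\mathbf 1^\top\Pi_kQ\Pi_{k-1}\cdots Q\Pi_1\mathbf 1\ \ge\ \prod_{j=1}^k(1-\zeta)\mu_j.$$

*Proof.* In this proof, scale the Euclidean norm so that $\|\mathbf 1\|=1$. Suppose $z=a(\mathbf 1+w)$, where $a>0$, $w\perp\mathbf 1$, and $\|w\|\le\zeta^{3/2}$. For a projection $\Pi$ of density $\mu\ge\zeta$, let $a'$ be the mean of the entries of $\Pi z$. Then
$$a'\ge a\big(\mu-\sqrt\mu\,\zeta^{3/2}\big)\ge a(1-\zeta)\mu,\qquad \|\Pi z\|\le a(1+\zeta)\sqrt\mu.$$
Hence $Q\Pi z=a'(\mathbf 1+w')$, where $w'\perp\mathbf 1$ and
$$\|w'\|\le\frac{\eta(1+\zeta)}{(1-\zeta)\sqrt\mu}\le\frac{2\eta}{\sqrt\zeta}\le\zeta^{3/2}.$$
The claim follows by induction from $z=\mathbf 1$. ∎

We now prove the theorem in four steps.

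**(1) Parameters.** Use (6) with $p=1$. The function $\log q+\lambda\log(1+2\gamma)$ vanishes at $\theta=0$ and has derivative $2\lambda K-1>0$ there. We can therefore fix $\theta$, and then $\zeta\in(0,1/3]$, so that
$$2c_0:=\log q+(\lambda-2\zeta)\log(1+2\gamma')>0,\qquad\text{where }\gamma'=(1-\zeta)\gamma.$$
Put $\omega=\gamma'\zeta/(1+2\gamma'\zeta)$, and fix $\ell$ with $(4/\ell)\log(1/\omega)\le c_0$. Choose $\eta\le\zeta^2/2$ with $2K\eta\le\delta/(1+\delta)$. Take $B$ and $Q$ from Lemma A.1, with $M\ge\eta^{-2}$. None of these choices depends on $T$.

**(2) The chain.** Let $N=\lfloor n/M\rfloor$. Split the last $NM$ intermediate steps into $N$ consecutive blocks. Label these steps $(a,v)$, with $a\in[N]$ and $v\in\mathbb Z_M$. Define
$$R^{(a,v)}_{(a',v')}=-\gamma q^{a-a'}B_{vv'}\quad(a'<a),\qquad R^{(T)}_{(a,v)}=-\frac{\gamma q^{N+1-a}}{M}.$$
All other responses are zero. By (6), $G_1\le K$.

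The part of $R$ between blocks is the Kronecker product of a matrix of norm at most $K$ with $B$. The last row has norm at most $K/\sqrt M$. Thus $\|R\|\le2K\eta$, and (1) gives $\|J\|\le\|R\|/(1-\|R\|)\le\delta$.

**(3) Paths without cancellation.** Fix $S$ with $|S|\ge\lambda n$. Let $\mu_a$ be its density in block $a$, and let $\mathcal D=\{a:\mu_a\ge\zeta\}$. For large $T$,
$$\sum_{a\in\mathcal D}\mu_a\ge(\lambda-\zeta)N-1\ge(\lambda-2\zeta)N.\tag{9}$$
Divide the blocks into consecutive groups of $\ell$, with the last group possibly shorter. Let $\mathcal C$ contain the first and last block of $\mathcal D$ in each group that meets $\mathcal D$. Then $|\mathcal C|\le4N/\ell$ once $N\ge\ell$.

By (2), the compressed Jacobian between two steps of one block is zero. So a path contributing to $\mathcal A_f(S)$ meets each block at most once. Keep only the paths that start in the first block of $\mathcal C$ and visit every block of $\mathcal C$. With $b=|\mathcal C|$, this gives
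$$\mathcal A_f(S)\ge\sum_{i_1,\dots,i_b}\rho_{i_b}^{(T)}[S]\prod_{j=2}^b\rho_{i_{j-1}}^{(i_j)}[S],\tag{10}$$
where $i_j$ ranges over the retained steps in the $j$-th block of $\mathcal C$.

Within a group, every path with $R(P)\ne0$ has at most $\ell$ edges. Its term in (2) is a negative number times a product of entries of $B$. By Lemma A.1(3), the equality case of Lemma 3.1 applies. We use that equality for the factors of (10) whose endpoints share a group, and retain only paths through blocks of $\mathcal D$. For each remaining factor, no block of $\mathcal D$ lies strictly between the endpoints, and we use $\rho\ge r$. We obtain
$$\mathcal A_f(S)\ge\sum_{\mathcal C\subseteq F\subseteq\mathcal D}2^{|F\setminus\mathcal C|}\,Z_F.\tag{11}$$
Here $Z_F$ is the sum of $r(P)$ over paths that consist of one retained step in each block of $F$, followed by $T$.

**(4) Counting the paths.** Let $F=\{a_1<\dots<a_k\}$, and let $\Pi_a$ project onto the retained steps of block $a$. By Lemma A.2,
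$$Z_F=\gamma^kq^{N+1-a_1}\cdot\frac1M\mathbf 1^\top\Pi_{a_k}Q\cdots Q\Pi_{a_1}\mathbf 1\ \ge\ q^N\prod_{a\in F}\gamma'\mu_a.$$
Substituting into (11) yields
$$\mathcal A_f(S)\ge q^N\prod_{a\in\mathcal C}\gamma'\mu_a\prod_{a\in\mathcal D\setminus\mathcal C}(1+2\gamma'\mu_a)\ \ge\ q^N\omega^{|\mathcal C|}\prod_{a\in\mathcal D}(1+2\gamma'\mu_a).$$
Concavity gives $\log(1+2\gamma'\mu)\ge\mu\log(1+2\gamma')$ for $\mu\in[0,1]$. Together with (9), this shows
$$\log\mathcal A_f(S)\ge2c_0N-\frac{4N}{\ell}\log\frac1\omega\ge c_0N.$$
For large $T$ we have $N\ge T/(2M)$, so $c=c_0/(2M)$ works. ∎

### A.4 Proof of Theorem 3.5

If $f$ is Markov, then so is $f^S$. Its Jacobian between consecutive retained steps is the corresponding response. Let $P_k$ be the path through the last $k$ elements of $S$ and then $T$. It follows that
$$\mathcal A_f(S)=1+\sum_{k=1}^mr(P_k).\tag{12}$$

**(1) Upper bound.** Let $w(g)=\lambda(1-\lambda)^{g-1}$ for $g\ge1$, and let $b(N,j)=\binom Nj\lambda^j(1-\lambda)^{N-j}$. Suppose $P\in\mathcal P_k$ starts at $s$ and has gaps $g_1,\dots,g_k$, which sum to $T-s$. Then
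$$\Pr[P_k=P]=\frac{\binom{s-1}{m-k}}{\binom nm}=\frac{b(s-1,m-k)}{b(n,m)}\prod_{j=1}^kw(g_j).$$
By Stirling's formula, the ratio of binomial probabilities is at most $C_\lambda\sqrt{n/s}$, with $C_\lambda$ depending only on $\lambda$. Since $s(T-s)\ge n$, it is at most $C_\lambda\sum_jg_j$.

Let $\alpha\in(0,1)$ and $\beta=(1-\alpha/p)^{-1}$. Apply Hölder's inequality with (4), and then Minkowski's inequality to the sum over $j$:
$$\mathbb E[r(P_k)^\alpha]\le K^{\alpha k}\Big(\sum_{P\in\mathcal P_k}\Pr[P_k=P]^\beta\Big)^{1/\beta}\le C_\lambda K^{\alpha k}\,k\,\|g\,w(g)\|_\beta\,\|w\|_\beta^{k-1}.$$
We have $\log\|w\|_\beta=-(\alpha/p)H_\beta$, where $H_\beta$ is the Rényi entropy of $w$ of order $\beta$. As $\alpha\to0$, this entropy tends to the Shannon entropy of $w$, which is $H(\lambda)/\lambda$. Under the hypothesis, $K^\alpha\|w\|_\beta<1$ for some small $\alpha$. The displayed bounds are then summable over $k$. Equation (12) and the subadditivity of $x\mapsto x^\alpha$ prove part 1.

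**(2) Lower bound.** Use (6) with $\theta=\lambda$. Then
$$\gamma^mq^n=\exp\big(n(\lambda\log K-H(\lambda)/p)\big)>1,$$
so $\gamma>1$. Take the linear Markov chain with
$$J_{t-1}^{(t)}=qE,\qquad E=\begin{pmatrix}1&\sqrt{\gamma^2-1}\\0&0\end{pmatrix}.$$
Since $E^2=E$ and $\|E\|=\gamma$, we have $r_i^{(t)}=\gamma q^{t-i}$ and $G_p\le K$. For every $m$-subset, (12) gives $\mathcal A_f(S)\ge r(P_m)\ge\gamma^mq^n$. ∎

### A.5 Proof of Proposition 4.1

Take expectations in (5) and use (4) with $p=1$:
$$\mathbb E_\nu\,\mathcal A_f(S)\le1+\frac12\sum_{k=1}^n(2K)^k\max_{|U|=k}\Pr_\nu[U\subseteq S].$$
Since $\Lambda\ge1$, this is at most $T\Lambda$. Under the additional condition, summing the geometric series gives $(1-\lambda K)/(1-2\lambda K)$.

For the lower bound, let $U$ attain $\Lambda$. The case $U=\emptyset$ is immediate. Otherwise, take the scalar linear chain whose response is $-K$ between consecutive elements of $U\cup\{T\}$ and zero elsewhere. It has $G_1\le K$. Any two steps are joined by at most one path with nonzero response product, so (5) is an equality. On the event $U\subseteq S$, we get $\mathcal A_f(S)\ge\frac12(2K)^{|U|}$. ∎

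## Appendix B Discussions

**The compressed model.** Some assumption on the compressed model is unavoidable. When the correct steps are functions of the prompt, the training loss does not determine the Jacobians, and a model that ignores its earlier outputs has factor one. By (1), our results apply to any compressed model that preserves the responses between retained steps.

For a given $S$, the chain $f^S$ is also the population minimizer of the squared training loss in two settings. In the first, the training sequences are generated with independent centered Gaussian noise added at the retained steps. In the second, the chain is linear and Markov, and such noise is added at every step. In both settings, $f^S$ is the conditional mean of the next retained step. We have not determined the threshold for least-squares training when a chain that reads its full history is noisy at the dropped steps too.

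**What the bounds measure.** Our lower bounds concern the amplification factor, and hence what the bound in [1, Lemma 3.1] can certify. They do not imply a large inference loss, since our chains have bounded gain. Indeed, uniform sampling reduces the true sensitivity $\sum_ir_i^{(T)}$ by exactly the factor $\lambda$ in expectation, even when it reduces the amplification factor exponentially. We do not analyze the second-order term of that lemma or the larger per-step errors that compression may cause. All results are worst-case statements, and we report no experiments.
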